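\documentclass[12pt]{amsart}
\usepackage{mathrsfs,amsmath,amssymb}
\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{rem}{Remark}
\newtheorem*{rems}{Remarks}
\newcommand{\A}{\mathscr{A}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\C}{\mathscr{C}}
\newcommand{\N}{\mathscr{N}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Tr}{\operatorname{Tr}}
\title[General position under operator-valued noise]{General position of projections under an operator-valued free unitary Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $Y$ be the free unitary Brownian motion over a tracial von Neumann algebra $\B$, with an arbitrary normal, trace-symmetric, completely positive covariance and an arbitrary bounded Hamiltonian. For projections $P_j\in\B$ and distinct times $t_j$, we compute the trace of the intersection of the projections $Y_{t_j}P_jY_{t_j}^*$. It is a maximum over the projections of the decoherence-free subalgebra $\N\subset\B$. In particular, general position holds for all projections if and only if the dynamics is irreducible, however degenerate the noise is. More generally, once the Hamiltonian rotation is removed, every matrix polynomial in $\B$ and $Y$ has at positive times the same rank as in a time-independent model, built in a free product amalgamated over $\N$. The proofs rest on a propagation theorem for the supports of non adapted projections. Finally, we characterize the uniformly bounded families of dynamics for which general position holds uniformly. This gives a dimension-free bound on the proportion of small principal angles for unitary matrix Brownian motions on expander graphs of large degree.
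\end{abstract}

\maketitle

\section{Reminder}
All von Neumann algebras below carry a faithful normal tracial state $\tau$, and inclusions preserve it. Projections $P_0,\dots,P_n$ are \emph{in general position} when their intersection is as small as their traces allow:
\begin{equation*}
\tau(P_0\wedge\dots\wedge P_n)=\max\Big(\sum_{j=0}^n\tau(P_j)-n,\,0\Big).
\end{equation*}
If a free unitary Brownian motion $Y$ is free from two projections $\{P,Q\}$, then $Q$ and $Y_tPY_t^*$ are in general position for every $t>0$. This is Theorem 8.2 of Bercovici, Collins, Dykema, Li and Timotin \cite{BCDLT}, and it is a basic fact in the study of Voiculescu's liberation process (\cite{Voi}, \cite{CK}, \cite{IU}, \cite{Ham}). For $P=Q$, Demni and Hmidi \cite{DH} obtained it by solving a Burgers equation. They stressed a feature that their computation left unexplained: the atom of the spectral distribution has its stationary weight at every positive time.

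In these works the noise is isotropic. We ask what happens when it is not. It may couple only neighboring regions of space, as for band matrices. It may also act on a small corner of the algebra, and reach the rest only through a Hamiltonian. We shall compute all intersections in this setting, and show that the phenomenon seen in \cite{DH} extends to all ranks.

A \emph{datum} $(\B,\eta,D)$ consists of a von Neumann algebra $\B$, a normal completely positive map $\eta:\B\to\B$ such that $\tau(a\eta(b))=\tau(\eta(a)b)$, and an element $D=D^*\in\B$. Let $(H_t)_{t\geq0}$ be the $\B$-valued free Brownian motion with covariance $\eta$ (\cite{Spe}, \cite{Shl}). Let $\A$ be the algebra generated by $\B$ and $H$, and $E$ the conditional expectation onto $\B$. The free unitary Brownian motion of the datum is the unitary solution of
\begin{equation}\label{SDE}
dY_t=Y_t\Big(i\,dH_t+iD\,dt-\frac12\eta(1)\,dt\Big),\qquad Y_0=1.
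\end{equation}
The usual one corresponds to $\eta(b)=\tau(b)1$ and $D=0$. Set $\alpha_t(b)=e^{itD}be^{-itD}$ and
\begin{equation*}
\N=\{b\in\B:\ \alpha_s(b)\text{ commutes with }H_1\text{ for all }s\in\mathbb R\}.
\end{equation*}
In the language of quantum Markov semigroups, $\N$ is the decoherence-free subalgebra of $b\mapsto E(Y_tbY_t^*)$. Our main result says that it accounts for every failure of general position.

\begin{teo}\label{THM}
For any datum, any times $0\leq t_0<\dots<t_n$ and any projections $P_0,\dots,P_n\in\B$,
\begin{equation}\label{Main}
\tau\Big(\bigwedge_{j=0}^nY_{t_j}P_jY_{t_j}^*\Big)=\max_{e}\Big\{\sum_{j=0}^n\tau\big(\alpha_{t_j}(P_j)\wedge e\big)-n\,\tau(e)\Big\},
\end{equation}
where $e$ runs over the projections of $\N$. The maximum is attained at the smallest projection of $\N$ which dominates the intersection.
\end{teo}

To state the result on ranks, put
\begin{equation*}
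V_t=Y_te^{-itD},\qquad z=\bigwedge_{s\in\mathbb R}\alpha_s\big({\bf 1}_{\{0\}}(\eta(1))\big).
\end{equation*}
The projection $z$ is the part of the space that the noise never reaches. Call a tuple $w=(w_1,\dots,w_n)$ of unitaries in some extension of $\B$ \emph{admissible} if each $w_j$ commutes with $\N$ and $w_jz=z$. The basic example is
\begin{equation*}
U_j=z+(1-z)u_j\ \in\ \B*_{\N}\big(\N\bar\otimes L(\mathbb F_n)\big),
\end{equation*}
where $u_1,\dots,u_n$ are the generators of the free group. We write $\Tr$ for the non normalized extension of $\tau$ to matrices. The rank $\rk$ of a matrix is the common value of $\Tr$ on its left and right supports.

\begin{teo}\label{RANK}
Let $F$ be a matrix of non commutative polynomials in $x_1,x_1^*,\dots,x_n,x_n^*$ with coefficients in $\B$. For any datum over $\B$ and any times $0<t_1<\dots<t_n$,
\begin{equation*}
\rk F(V_{t_1},\dots,V_{t_n})=\rk F(U_1,\dots,U_n)=\max_{w\ \mathrm{admissible}}\rk F(w).
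\end{equation*}
\end{teo}

Thus these ranks do not move with time because they are maximal at once. They depend on $(\eta,D)$ only through $\N$ and $z$.

A datum is \emph{irreducible} if $0$ and $1$ are the only projections of $\B$ which commute with both $D$ and $H_1$. This can be read directly on $(\eta,D)$, since $\|[P,H_1]\|_2^2=2\tau(P\eta(1-P))$ for a projection $P$.

\begin{cor}\label{COR}
The following assertions are equivalent:
\begin{enumerate}
\item The datum is irreducible.
\item There is $t>0$ such that $P$ and $Y_tPY_t^*$ are in general position for every projection $P\in\B$.
\item For all distinct times $t_0,\dots,t_n\geq0$ and all projections $P_j\in\B$, the projections $Y_{t_j}P_jY_{t_j}^*$ are in general position.
\end{enumerate}
Suppose they hold, $\eta\neq0$ and $t>0$. Then any self-adjoint matrix polynomial in $\B,Y_t,Y_t^*$ has the same atoms, with the same weights, as when $Y_t$ is replaced by a Haar unitary free from $\B$.
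\end{cor}

So the one-projection property studied in \cite{DH} characterizes irreducibility. Note that $Y_t$ is usually far from being free from $\B$: freeness would force $b\mapsto E(Y_tbY_t^*)$ to act as a scalar on centered elements.

Since no finiteness is required of $\B$ or $\eta$, these results apply to ultraproducts and yield uniform estimates, also for random matrices. A \emph{matrix datum} is one with $\B=M_d(\mathbb C)$ and $\eta(b)=\sum_ka_kba_k$ for finitely many Hermitian matrices $a_k$. It also defines a classical diffusion $\mathbf Y$ in the unitary group: replace $H_t$ in \eqref{SDE} by $\sum_ka_k\beta^k_t$, where the $\beta^k$ are independent real Brownian motions. Following \cite{BBH}, put
\begin{equation*}
v=\sup\Big\{\Big\|\sum_kc_ka_k\Big\|_{\rm HS}:\ \sum_k|c_k|^2\leq1\Big\},
\end{equation*}
with the non normalized Hilbert--Schmidt norm. A family of data is \emph{uniformly irreducible} if, for every $\epsilon>0$, the quantity $\|[P,H_1]\|_2+\|[P,D]\|_2$ is bounded away from zero over all its members and all their projections with $\epsilon\leq\tau(P)\leq1-\epsilon$.

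\begin{teo}\label{UNIF}
Let $t>0$ and let $\mathscr F$ be a family of data with $\|\eta(1)\|\leq1$ and $\|D\|\leq1$. Then $\mathscr F$ is uniformly irreducible if and only if for every $\epsilon>0$ there is $\delta\in(0,1)$ such that
\begin{equation}\label{Unif}
\tau\big({\bf 1}_{[1-\delta,1]}(QY_tPY_t^*Q)\big)\leq\max(\tau(P)+\tau(Q)-1,0)+\epsilon
\end{equation}
for all data in $\mathscr F$ and all projections $P,Q\in\B$. In that case, $\delta$ can be chosen so that \eqref{Unif} also holds in expectation with $\mathbf Y_t$ in place of $Y_t$, for every matrix datum in $\mathscr F$ with $v\leq\delta$.
\end{teo}

The number $\delta$ is obtained by compactness and is not explicit.

The closest earlier results on ranks are static. They concern free variables (\cite{SS}, \cite{ACSY}), variables with good free difference quotients (\cite{MSY}), and variables which are free with amalgamation (\cite{BBL}). In particular, Theorem 2.2 of the recent preprint \cite{Ati} gives a variational formula, over the projections of the amalgam, for the intersection of two projections which are free with amalgamation. Formula \eqref{Main} is a dynamical counterpart in which freeness over $\N$ is absent. Formulas of this shape go back to the description of the non commutative rank by shrunk subspaces (\cite{FR}).

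We borrow two ideas. The first is to differentiate a kernel relation and compress it by the cokernel (\cite{MSW}, \cite{CS}, \cite{Mai}). The second is to separate noise from drift by their orders of magnitude, as in Norris' lemma and its pathwise versions (\cite{Nor}, \cite{FS}). The new ingredient is Theorem \ref{PROP}: at a generic time, the support over $\B$ of any projection carried by the flow belongs to $\N$, even when this projection anticipates the noise.

Section 2 describes $\N$ and gives examples. Section 3 contains the stochastic computations, and Section 4 the propagation theorem. Theorems \ref{THM} and \ref{RANK} and the corollary are deduced in Section 5. The last section deals with uniformity and random matrices.

\section{The decoherence-free algebra $\N$}
We first recall the construction of \cite{Spe}, \cite{Shl}. To a real Hilbert space $\mathfrak H$ it associates a tracial algebra $\Gamma(\mathfrak H)$, generated by $\B$ and a $\B$-valued semicircular family $H(f)$, linear in $f\in\mathfrak H$, such that
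\begin{equation*}
E(H(f)bH(g))=\langle f,g\rangle\eta(b),\qquad \|H(f)\|\leq2\|\eta(1)\|^{1/2}\|f\|.
\end{equation*}
Orthogonal maps of $\mathfrak H$ induce trace preserving automorphisms which fix $\B$. If $\mathfrak H_0\subset\mathfrak H$, then the $H(f)$ with $f\perp\mathfrak H_0$ are semicircular over $\Gamma(\mathfrak H_0)$, with covariance $\eta\circ E$.

We take $\mathfrak H=L^2(\mathbb R_+)\oplus L^2(\mathbb R_+)\oplus\mathbb R$. The three summands give the Brownian motion $H$, a second Brownian motion $H'$, and one further element $\xi$ distributed as $H_1$. The algebra $\A$ corresponds to the first summand.

For a projection $p$ and a von Neumann subalgebra $\C$, let $[p]_{\C}$ be the smallest projection of $\C$ which dominates $p$. It is the support of the conditional expectation of $p$ onto $\C$.

\begin{lem}\label{Supp}
If $p,q\in\A$ are projections and $q\xi p=0$, then $[q]_{\B}\,\xi\,[p]_{\B}=0$.
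\end{lem}
\begin{proof}
We have $\|q\xi p\|_2^2=\tau\big(E(q)\eta(E(p))\big)=\|E(q)^{1/2}\xi E(p)^{1/2}\|_2^2$.
\end{proof}

We use the free It\^o calculus of \cite{BS} in its operator-valued form (\cite{Spe}, \cite[Section 1.2]{Dab}; see \cite{JKN} for general non commutative martingales). Its product rule is $dH_t\,x\,dH_t=\eta(E(x))dt$ for adapted $x$. The same rule holds for $H'$, and mixed products vanish. Its isometry reads
\begin{equation}\label{Iso}
\Big\|\int a_s\,dH_s\,b_s\Big\|_2^2=\int\|a_s\xi b_s\|_2^2\,ds
\end{equation}
for bounded, adapted, piecewise $L^2$-continuous $a,b$, and likewise for $H'$. Since $H'$ is semicircular over the whole of $\A$, \emph{the isometry for $H'$ needs no adaptedness when $a,b$ take values in $\A$}. Indeed, the terms of a Riemann sum are then still orthogonal.

For a smooth path $b_t\in\B$, the product rule gives
\begin{equation}\label{Ito}
d(Y_tb_tY_t^*)=iY_t[dH_t,b_t]Y_t^*+Y_t(Lb_t+\partial_tb_t)Y_t^*\,dt,
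\end{equation}
where
\begin{equation}\label{Lind}
Lb=i[D,b]+\eta(b)-\frac{\eta(1)b+b\eta(1)}2=i[D,b]-\frac12E\big([\xi,[\xi,b]]\big).
\end{equation}
In particular $E(Y_tbY_t^*)=e^{tL}b$.

\begin{lem}\label{Alg}
The following assertions hold.
\begin{enumerate}
\item $\N$ is an $\alpha$-invariant von Neumann algebra which commutes with every $V_t$.
\item $z$ is a central projection of $\N$. Moreover $z\B z\subset\N$ and $V_tz=z$.
\item The datum is irreducible if and only if $\N=\mathbb C$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) The first two properties are clear. For $b\in\B$ we have $\|[b,H(f)]\|_2=\|f\|\,\|[b,\xi]\|_2$. Hence commuting with $H_1$, with $\xi$, or with all the $H(f)$ are the same condition. If $b\in\N$ and $b_t=\alpha_{-t}(b)$, the right-hand side of \eqref{Ito} vanishes, so $V_tbV_t^*=Y_tb_tY_t^*=b$.

(2) The projection $z$ commutes with $D$, and $\|\xi z\|_2^2=\tau(\eta(1)z)=0$. Thus $z\B z\subset\N$. The algebra $\N$ commutes with $\eta(1)=E(\xi^2)$, hence with all the $\alpha_s(\eta(1))$, hence with $z$. Finally, \eqref{SDE} gives $d(Y_tz)=iY_tzD\,dt$, that is $Y_tz=e^{itD}z$.

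(3) A projection which commutes with $D$ and $H_1$ lies in $\N$. Conversely, assume irreducibility and let $D'$ be the conditional expectation of $D$ onto $\N$. For $b\in\N$ we have $[D,b]\in\N$, whence $[D,b]=[D',b]$. Taking $b=D'$ shows that the spectral projections of $D'$ commute with $D$ and $H_1$, so $D'$ is scalar. Then all of $\N$ commutes with $D$, and $\N=\mathbb C$.
\end{proof}

\begin{rems}\upshape
Here are three kinds of irreducible data.
\begin{itemize}
\item Let $\B=L^\infty[0,1]$, $D=0$ and $\eta(b)(x)=\int_{|x-y|<r}b(y)dy$, with $r>0$. Corollary \ref{COR} gives $\rk(QY_tP)=\min(\tau(P),\tau(Q))$ for all $t>0$, however far apart the supports of $P$ and $Q$ are.
\item Let $f\in\B$ be a non zero projection and $\eta(b)=\tau(fb)f$, so that the noise lives in the corner of $f$. The datum is irreducible exactly when $1$ is the only projection above $f$ which commutes with $D$. An example is a finite chain with nearest neighbor Hamiltonian and noise at one end.
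\item Let $\B=L^\infty(\Omega)$, $D=0$ and $\eta(b)=b\circ S+b\circ S^{-1}$, where $S$ is invertible and preserves the probability measure. The datum is irreducible exactly when $S$ is ergodic. No spectral gap is needed.
\end{itemize}
\end{rems}

\section{The time-dependent regime}
\subsection{Small increments}
Fix $s\geq0$. For $u\geq s$, the increment $Z_u=Y_s^*Y_u$ solves \eqref{SDE} with $Z_s=1$. Let $W_u$ be the solution with $W_s=1$ of the same equation without the term $iD\,dt$. By Lemma \ref{Alg} applied with $D=0$, the unitary $W_u$ commutes with every element of $\B$ which commutes with $\xi$. Put
\begin{equation*}
\zeta_h=h^{-1/2}(H_{s+h}-H_s),
\end{equation*}
and note that $\|\zeta_h\|=\|\xi\|$.

\begin{lem}\label{Inc}
As $h\downarrow0$,
\begin{align}
\|Z_{s+h}-1-ih^{1/2}\zeta_h\|_2&=O(h),\label{First}\\
\|Z_{s+h}-(1+ihD)W_{s+h}\|_2&=O(h^{3/2}).\label{Second}
\end{align}
Moreover, for any $x\in L^2(\A)$ and $b\in\B$,
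\begin{equation}\label{Fresh}
\|E(x\zeta_h)\|_2\to0,\qquad \|x\zeta_hb\|_2\to\|x\xi b\|_2.
\end{equation}
\end{lem}
\begin{proof}
By \eqref{Iso}, both $\|Z_u-1\|_2$ and $\|W_u-1\|_2$ are $O((u-s)^{1/2})$. The expression in \eqref{First} equals
\begin{equation*}
i\int_s^{s+h}(Z_u-1)dH_u+\int_s^{s+h}Z_u\Big(iD-\frac12\eta(1)\Big)du,
\end{equation*}
which is $O(h)$ in $L^2$. Next, $\Delta_u=Z_u-(1+i(u-s)D)W_u$ vanishes at $u=s$ and satisfies
\begin{equation*}
d\Delta_u=\Delta_u\Big(i\,dH_u-\frac12\eta(1)du\Big)+i(Z_uD-DW_u)du.
\end{equation*}
The last integrand is $O((u-s)^{1/2})$ in $L^2$. Hence $\|\Delta_u\|_2^2\leq C\int_s^u\|\Delta_r\|_2^2dr+C(u-s)^3$ for $u\leq s+1$, and Gronwall's lemma gives \eqref{Second}.

The quantities in \eqref{Fresh} are Lipschitz functions of $x\in L^2(\A)$, uniformly in $h$. If $x\in\Gamma(L^2(\mathbb R_+\setminus[s,s+h_0]))$ and $h<h_0$, they are equal to their claimed limits. As $h_0>0$ varies, such elements form a dense subspace of $L^2(\A)$.
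\end{proof}

\subsection{Rotation of the noise}
Rotating the first two summands of $\mathfrak H$ gives automorphisms $\rho_\theta$ which fix $\B$ and satisfy $\rho_\theta(H_t)=\cos\theta\,H_t+\sin\theta\,H'_t$. For every $x$, we have $\rho_\theta(x)\to x$ in $L^2$ as $\theta\to0$.

\begin{lem}\label{Rot}
Let $G_t=\int_0^tY_s\,dH'_s\,Y_s^*$. Then, in $L^2$,
\begin{equation*}
\lim_{\theta\to0}\frac{\rho_\theta(V_t^*)-V_t^*}{\theta}=-iV_t^*G_t.
\end{equation*}
\end{lem}
\begin{proof}
The process $Y^\theta=\rho_\theta(Y)$ solves \eqref{SDE} with the noise $\rho_\theta(H)$. In the product rule for $Y^\theta Y^*$ the Hamiltonian terms cancel, and the It\^o correction is $\cos\theta\,Y^\theta\eta(1)Y^*dt$. Therefore
\begin{equation*}
Y^\theta_tY_t^*-1=i\sin\theta\int_0^tY^\theta_s\,dH'_s\,Y_s^*+(\cos\theta-1)\int_0^tY^\theta_s\big(i\,dH_s+\eta(1)ds\big)Y_s^*.
\end{equation*}
The last integral is bounded in $L^2$. The first one tends to $G_t$ by the isometry and dominated convergence, since $\|(Y_s^\theta-Y_s)\xi Y_s^*\|_2\leq\|\xi\|\,\|Y_s^\theta-Y_s\|_2$. Thus $(Y_t^\theta-Y_t)/\theta\to iG_tY_t$. Multiply on the right by $e^{-itD}$ and take adjoints.
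\end{proof}

\section{Propagation of supports}
The following theorem is the heart of the paper.

\begin{teo}\label{PROP}
For any datum and any projection $p\in\A$, there is a dense $G_\delta$ set of times $s>0$ at which
\begin{equation*}
[Y_s^*pY_s]_{\B}=\alpha_{-s}\big([p]_{\N}\big).
\end{equation*}
\end{teo}

\begin{rems}\upshape\noindent
\begin{itemize}
\item The projection $p$ may depend on the whole path of $H$. This is essential, since it will be a kernel involving $Y_t$ with $t>s$. In particular, It\^o's formula does not apply to $Y_s^*pY_s$.
\item Exceptional times do occur: take $p=Y_tPY_t^*$ with $P\in\B\setminus\N$, and $s=t$.
\end{itemize}
\end{rems}

\begin{proof}
Put $p_s=Y_s^*pY_s$, $f_s=E(p_s)$ and $r_s=1-[p_s]_{\B}$. Thus $r_s$ is the kernel projection of $f_s$, and $p_sr_s=0$.

\emph{Step 1: choice of the times.} The path $f_s$ is continuous in $L^2$, so
\begin{equation*}
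s\mapsto\tau(r_s)=\inf_{\epsilon>0}\tau\big(\epsilon(\epsilon+f_s)^{-1}\big)
\end{equation*}
is upper semicontinuous. By Baire's theorem, its continuity points form a dense $G_\delta$ set $I\subset(0,\infty)$. Let $s\in I$ and $u\to s$. Then $\|r_uf_s\|_2\leq\|f_s-f_u\|_2\to0$. Since $f_s$ has support $1-r_s$ and the $r_u$ are bounded, it follows that $\tau(r_u(1-r_s))\to0$. Hence
\begin{equation}\label{Cont}
\|r_u-r_s\|_2^2=\tau(r_s)-\tau(r_u)+2\tau(r_u(1-r_s))\longrightarrow0.
\end{equation}
Let $\C\subset\B$ be the unital von Neumann algebra generated by the $r_s$, $s\in I$. We shall prove that $\C\subset\N$. Fix $s\in I$. In the notation of Lemma \ref{Inc}, the relation $p_{s+h}r_{s+h}=0$ reads
\begin{equation}\label{Rel}
p_sZ_{s+h}r_{s+h}=0.
\end{equation}

\emph{Step 2: $\C$ commutes with $\xi$.} Set $x_h=p_s\zeta_hr_s$ and $b_h=h^{-1/2}r_{s+h}$. By \eqref{Rel}, \eqref{First} and \eqref{Cont},
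\begin{equation}\label{Sum}
\|p_sb_h+ix_h\|_2\to0.
\end{equation}
In particular $\|p_sb_h\|_2$ stays bounded. We claim that the two terms in \eqref{Sum} are asymptotically orthogonal. We have
\begin{equation}\label{Norm}
\|p_sb\|_2=\|f_s^{1/2}b\|_2,\qquad b\in\B.
\end{equation}
So $p_s(f_s+\epsilon)^{-1/2}$ converges in $L^2(\A)$ as $\epsilon\downarrow0$, and its limit $g$ satisfies $gf_s^{1/2}=p_s$. Writing $p_s=f_s^{1/2}g^*$, we get
\begin{equation*}
\big|\tau\big((p_sb_h)^*x_h\big)\big|=\big|\tau\big(b_h^*f_s^{1/2}E(g^*\zeta_h)r_s\big)\big|\leq\|p_sb_h\|_2\,\|E(g^*\zeta_h)\|_2.
\end{equation*}
The right-hand side tends to zero by \eqref{Fresh}, which proves the claim. Now \eqref{Sum} forces $\|x_h\|_2\to0$, and the second limit in \eqref{Fresh} gives $p_s\xi r_s=0$. By Lemma \ref{Supp}, $(1-r_s)\xi r_s=0$. As $\xi$ is self-adjoint, it commutes with $r_s$.

\emph{Step 3: $\C$ is $\alpha$-invariant.} Let $h\downarrow0$ with $s+h\in I$. By Step 2, $r_{s+h}$ commutes with the unitary $W_{s+h}$. Hence \eqref{Rel} and \eqref{Second} give
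\begin{equation*}
\|p_s(1+ihD)r_{s+h}\|_2=O(h^{3/2}).
\end{equation*}
Divide by $h$ and use \eqref{Cont} and \eqref{Norm}. The element $d_h=h^{-1}r_{s+h}+iDr_s$ then satisfies $\|f_s^{1/2}d_h\|_2\to0$. For each $\epsilon>0$, it follows that ${\bf 1}_{[\epsilon,\infty)}(f_s)d_h\to0$ in $L^2$. On the other hand, the rank of ${\bf 1}_{(0,\epsilon)}(f_s)d_h$ is at most $\tau({\bf 1}_{(0,\epsilon)}(f_s))$, which tends to zero with $\epsilon$. So $(1-r_s)d_h\to0$ in measure, that is,
\begin{equation*}
h^{-1}(1-r_s)r_{s+h}\longrightarrow-i(1-r_s)Dr_s\qquad\text{in measure.}
\end{equation*}
The left-hand side belongs to $\C$. Now $\C$ is closed in $\B$ for convergence in measure, because along such a sequence the resolvents at $i$ of the real and imaginary parts converge in $L^2$. Therefore $(1-r_s)Dr_s\in\C$, and
\begin{equation*}
[D,r_s]=(1-r_s)Dr_s-r_sD(1-r_s)\in\C.
\end{equation*}
The elements $x\in\C$ with $[D,x]\in\C$ form a weakly closed unital $*$-algebra, so $[D,\C]\subset\C$. Since $D$ is bounded, exponentiating gives $\alpha_t(\C)\subset\C$ for all real $t$.

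\emph{Step 4: conclusion.} Steps 2 and 3 show that $\C\subset\N$. For $s\in I$, the projection $[p_s]_{\B}$ thus lies in $\N$, and so it equals $[p_s]_{\N}$. By Lemma \ref{Alg}, the map $x\mapsto Y_s^*xY_s$ restricts to the automorphism $\alpha_{-s}$ of $\N$. Hence $[p_s]_{\N}=\alpha_{-s}([p]_{\N})$.
\end{proof}

Everything above applies to the datum $(M_m(\B),\mathrm{id}\otimes\eta,1\otimes D)$. For this datum, $\A$, $\N$, $Y$, $\xi$ and $z$ become $M_m(\A)$, $M_m(\N)$, $1\otimes Y$, $1\otimes\xi$ and $1\otimes z$. We drop the factor $1\otimes$ from the notation, and combine the theorem with the rotation of the noise.

\begin{pro}\label{Key}
Let $0\leq t_0<\dots<t_n$, let $A_0,\dots,A_n\in M_{k,m}(\B)$, and put $T=\sum_jA_jV_{t_j}^*$. Let $p\in M_m(\A)$ be the kernel projection of $T$, and $e=[p]_{M_m(\N)}$. If a row $y\in M_{1,k}(\A)$ satisfies $yTe=0$, then
\begin{equation*}
yA_je(1-z)=0,\qquad 0\leq j\leq n.
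\end{equation*}
\end{pro}
\begin{proof}
We have $\rho_\theta(T)\rho_\theta(p)=0$. Also $\rho_\theta(p)\leq\rho_\theta(e)=e$, so $yT\rho_\theta(p)=0$. Thus
\begin{equation*}
y\,\frac{\rho_\theta(T)-T}{\theta}\,\rho_\theta(p)=0.
\end{equation*}
As $\theta\to0$, the quotient converges in $L^2$ by Lemma \ref{Rot}, and $\rho_\theta(p)\to p$ boundedly and strongly. Put $y_l=\sum_{j\geq l}yA_jV_{t_j}^*$ and $t_{-1}=0$. In the limit we obtain
\begin{equation*}
0=\sum_{j=0}^nyA_jV_{t_j}^*G_{t_j}p=\sum_{l=0}^n\int_{t_{l-1}}^{t_l}y_lY_s\,dH'_s\,Y_s^*p.
\end{equation*}
Fix $l\geq1$. The non adapted isometry for $H'$ and continuity in $s$ give
\begin{equation*}
y_lY_s\,\xi\,Y_s^*p=0,\qquad t_{l-1}<s<t_l.
\end{equation*}
If $q$ is the right support of $y_l$, this means that $(Y_s^*qY_s)\xi(Y_s^*pY_s)=0$. Let $e'=[q]_{M_m(\N)}$. Apply Lemma \ref{Supp}, and then Theorem \ref{PROP} to both $p$ and $q$. For $s$ in a dense subset of $(t_{l-1},t_l)$, we get
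\begin{equation*}
0=\alpha_{-s}(e')\,\xi\,\alpha_{-s}(e)=\alpha_{-s}(e'e)\,\xi.
\end{equation*}
The last expression is analytic in $s$, so it vanishes for all real $s$. Multiplying by $\xi$ and applying $E$ gives $e'e\,\alpha_s(\eta(1))=0$ for all $s$, that is $e'e(1-z)=0$. Since $y_l=y_le'$, we conclude that $y_le(1-z)=0$.

This also holds for $l=0$, since $y_0=yT$. Taking differences gives $yA_jV_{t_j}^*e(1-z)=0$ for all $j$. The unitary $V_{t_j}$ commutes with $e(1-z)$, and the result follows.
\end{proof}

\section{Proof of Theorems \ref{THM} and \ref{RANK} and of Corollary \ref{COR}}

\begin{proof}[Proof of Theorem \ref{THM}]
Put $Q_j=\alpha_{t_j}(P_j)$, so that the intersection is $p=\bigwedge_jV_{t_j}Q_jV_{t_j}^*$. For a projection $e\in\N$, the $n+1$ projections $V_{t_j}(Q_j\wedge e)V_{t_j}^*$ lie under $e$. The trace of their intersection is therefore at least $\sum_j\tau(Q_j\wedge e)-n\tau(e)$. This proves that the left-hand side of \eqref{Main} is at least the right-hand side.

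Now take $e=[p]_{\N}$. Replacing $Q_j$ by $Q_j\wedge e$ does not change $p$, so we may assume that $Q_j\leq e$. Put $c_j=e-Q_j$. Let $A_j$ be the column of length $n+1$ with entry $1-Q_j$ in position $j$ and zeros elsewhere. Then $T=\sum_jA_jV_{t_j}^*$ has kernel $p$. The column $Te$ has entries $c_jV_{t_j}^*$ and rank $\tau(e)-\tau(p)$. Its left support lies under $c=\mathrm{diag}(c_0,\dots,c_n)$, and we claim that it equals $c$.

Let $y=(y_0,\dots,y_n)$ be a row with $y=yc$ and $yTe=0$. By Proposition \ref{Key}, $y_j(1-z)=0$, so the right support of $y_j$ lies under $c_j\wedge z$. This projection belongs to $z\B z\subset\N$. It commutes with $V_{t_j}$ and is orthogonal to $Q_j$, hence it is orthogonal to $p$. Since it lies under $e$, the minimality of $e$ forces $c_j\wedge z=0$. Thus $y=0$, which proves the claim. Consequently
\begin{equation}\label{Codim}
\tau(e)-\tau(p)=\sum_{j=0}^n\big(\tau(e)-\tau(Q_j\wedge e)\big),
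\end{equation}
which is the required equality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{RANK}]
Write $V=(V_{t_1},\dots,V_{t_n})$ and $U=(U_1,\dots,U_n)$. Both tuples are admissible by Lemma \ref{Alg}. We show that each of them maximizes the rank.

\emph{The tuple $V$.} We first linearize the system $F(w)\phi=0$. Evaluate each monomial one letter at a time, introducing a new unknown $\psi'$ at each step. It is tied to an earlier unknown $\psi$ by one of the equations $\psi'=b\psi$, $\psi'=w_j^*\psi$ or $w_j^*\psi'=\psi$. This produces a pencil
\begin{equation*}
T(w)=\sum_{j=0}^nA_jw_j^*,\qquad w_0=1,\quad A_j\in M_{k,m}(\B).
\end{equation*}
For every unitary tuple $w$, its kernel is isomorphic to that of $F(w)$ as a Hilbert module. It therefore suffices to show that $V$ minimizes the von Neumann dimension of $\ker T(w)$.

Let $p$ be the kernel projection of $T(V)$, let $e=[p]_{M_m(\N)}$, and put $A=\sum_jA_j$. Let $c\in M_k(\B)$ be the left support of the block row
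\begin{equation*}
\big(Aez,\ A_0e(1-z),\ \dots,\ A_ne(1-z)\big).
\end{equation*}
For admissible $w$ we have
\begin{equation}\label{Pencil}
T(w)e=Aez+\sum_{j=0}^nA_je(1-z)w_j^*.
\end{equation}
The left support of this matrix lies under $c$, whence
\begin{equation*}
\dim\ker T(w)\geq\Tr(e)-\Tr(c).
\end{equation*}
Suppose now that a row $y$ satisfies $yT(V)e=0$. Proposition \ref{Key}, with $t_0=0$, gives $yA_je(1-z)=0$ for all $j$. Then $yAez=0$ by \eqref{Pencil}, so $yc=0$. Hence the left support of $T(V)e$ is exactly $c$. As $p\leq e$, we get $\dim\ker T(V)=\Tr(e)-\Tr(c)$, as desired.

\emph{The tuple $U$.} We apply what we have just proved to another datum, namely
\begin{equation*}
\widetilde\B=\B*_{\N}\big(\N\bar\otimes L(\mathbb F_n)\big),\qquad\widetilde\eta=E_{\N},\qquad\widetilde D=0,
\end{equation*}
where $E_{\N}$ is the conditional expectation onto $\N$. For this datum $\|[b,\xi]\|_2^2=2\|b-E_{\N}(b)\|_2^2$ and $\widetilde\eta(1)=1$. So its decoherence-free algebra is $\N$, and all unitary tuples commuting with $\N$ are admissible for it.

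Let $\mathscr S$ be generated by a scalar free Brownian motion. In
\begin{equation*}
\widetilde\B*_{\N}(\N\bar\otimes\mathscr S)=\B*_{\N}\big(\N\bar\otimes(L(\mathbb F_n)*\mathscr S)\big),
\end{equation*}
this motion is $\widetilde\B$-valued semicircular with covariance $E_{\N}$. Thus the tuple $\widetilde V$ of the new datum lies in $\mathscr S$. The products $u_j\widetilde V_{t_j}$ are free Haar unitaries in $L(\mathbb F_n)*\mathscr S$, so they have the same joint distribution with $\B$ as the $u_j$.

Define a polynomial over $\widetilde\B$ by $\widetilde F(x)=F\big((z+(1-z)u_jx_j)_j\big)$. Then $\rk\widetilde F(\widetilde V)=\rk F(U)$. Let $w$ be admissible for the original datum, in an extension $\mathscr M$ of $\B$. In $\widetilde\B*_{\B}\mathscr M$, the unitaries $u_j^*w_j$ commute with $\N$. By the first part,
\begin{equation*}
\rk F(U)=\rk\widetilde F(\widetilde V)\geq\rk\widetilde F\big((u_j^*w_j)_j\big)=\rk F(w).\qedhere
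\end{equation*}
\end{proof}

\begin{proof}[Proof of Corollary \ref{COR}]
If the datum is irreducible, then $\N=\mathbb C$ and $e\in\{0,1\}$ in \eqref{Main}. So (1) implies (3), which implies (2). If a projection $P\neq0,1$ commutes with $D$ and $H_1$, then $Y_tPY_t^*=P$, while $\tau(P)>\max(2\tau(P)-1,0)$. So (2) implies (1).

If moreover $\eta\neq0$, then $z=0$, and $U_1$ is a Haar unitary free from $\B$. So is $U_1e^{itD}$. The weight of an atom $\lambda$ of $F(Y_t)$ is determined by the rank of $F(V_te^{itD})-\lambda$, and Theorem \ref{RANK} applies.
\end{proof}

\begin{rem}\upshape
Theorem \ref{THM} improves Theorem \ref{PROP} in return. Given any projection $p\in\A$, apply \eqref{Codim} with $P_j=[Y_{t_j}^*pY_{t_j}]_{\B}$. The corresponding intersection lies between $p$ and $e=[p]_{\N}$, so
\begin{equation*}
\sum_{t\geq0}\Big(\tau(e)-\tau\big([Y_t^*pY_t]_{\B}\big)\Big)\leq\tau(e)-\tau(p).
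\end{equation*}
All the terms are non negative. Hence there are at most countably many exceptional times.
\end{rem}

\section{Analysis of the small angles}
This section proves Theorem \ref{UNIF}. We first check that the process passes to ultraproducts. Let $(\B_n,\eta_n,D_n)$ be data with $\|\eta_n(1)\|,\|D_n\|\leq1$, and let $\omega$ be a free ultrafilter on $\mathbb N$. The maps $\eta_n$ are uniformly bounded for both the operator norm and the $L^2$-norm. They therefore define, together with the $D_n$, a datum $(\B,\eta,D)$ on the tracial ultraproduct $\B=\prod_\omega\B_n$. Let $Y$ be its free unitary Brownian motion.

\begin{lem}\label{Ultra}
Let $Y^{(n)}$ be the free unitary Brownian motion of the $n$-th datum. For $t>0$ and projections $P_n,Q_n\in\B_n$ with classes $P,Q\in\B$, the distribution of $Q_nY^{(n)}_tP_nY^{(n)*}_tQ_n$ converges weakly along $\omega$ to that of $QY_tPY_t^*Q$.

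For matrix data with $v_n\to0$, the same holds with the classical diffusions $\mathbf Y^{(n)}$ and their mean spectral distributions.
\end{lem}
\begin{proof}
Let $\mathscr M_n$ be the algebra of the $n$-th process and $H^{(n)}$ its noise. In the matrix case, $\mathscr M_n$ is the algebra of bounded random matrices with the expected normalized trace. The increments of $H^{(n)}$ are bounded in every $L^p$, $p<\infty$, uniformly in $n$; for matrices this is the non commutative Khintchine inequality (\cite{Buc}). By truncation, sequences with such bounds define elements of $\bigcap_{p<\infty}L^p(\prod_\omega\mathscr M_n)$, compatibly with products and traces. Let $H_t$ be the class of $(H_t^{(n)})_n$.

We claim that $H$ is a $\B$-valued free Brownian motion with covariance $\eta$. It is enough to check its mixed moments with $\B$. In the free case they are sums over non crossing pairings, which pass to the limit. In the matrix case, Wick's formula gives the same sums, plus the terms of the crossing pairings. Each of these is a constant multiple of
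\begin{equation}\label{Cross}
\mathbb E\,\tau(XM_1X'M_2XM_3X'M_4).
\end{equation}
Here $X,X'$ are independent copies of $H^{(n)}_1$, attached to two crossing pairs. The $M_i$ are independent of $(X,X')$ and are bounded in every $L^p$, uniformly in $n$. We use the following inequality from \cite[Section 4]{BBH}:
\begin{equation*}
\Big\|\sum_{k,l}a_kM_1a_lM_2a_kM_3a_l\Big\|\leq v^2\,\Big\|\sum_ka_k^2\Big\|\,\|M_1\|\,\|M_2\|\,\|M_3\|.
\end{equation*}
Replace each $M_i$ by $M_i{\bf 1}_{[0,R]}(|M_i|)$, and bound the error by H\"older's inequality. The modulus of \eqref{Cross} is then at most $v_n^2R^4+C/R$, so it tends to zero. Thus $H$ has the required moments. In particular it is bounded, and the claim follows.

Consider now the Euler approximation
\begin{equation*}
\prod_{j=1}^m\Big(1+i\big(H_{jt/m}-H_{(j-1)t/m}\big)+\frac tm\Big(iD-\frac12\eta(1)\Big)\Big),
\end{equation*}
with the factors ordered from left to right. In both the free and the classical settings, $\|\int x_s\,dH_s\|_2^2\leq\int\|x_s\|_2^2ds$ for adapted $x$. By Gronwall's lemma, this product is within $C_tm^{-1/2}$ of $Y_t$ in $L^2$, where $C_t$ depends only on $t$. The same bound holds for each $n$. Since the products pass to the ultraproduct, $Y_t$ is the class of $(Y_t^{(n)})_n$, respectively of $(\mathbf Y_t^{(n)})_n$. The moments in the statement therefore converge, and all the measures are supported in $[0,1]$.
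\end{proof}

\begin{proof}[Proof of Theorem \ref{UNIF}]
Let $\mathscr F$ be uniformly irreducible. Suppose that for some $\epsilon$, the inequality \eqref{Unif} or its matrix version fails for a sequence $\delta_n\to0$, with data $(\B_n,\eta_n,D_n)$ and projections $P_n,Q_n$. Projections of an ultraproduct lift to sequences of projections, so the limit datum is irreducible. Let $\nu_n$ and $\nu$ be the distributions in Lemma \ref{Ultra}. For each $\delta>0$, the portmanteau theorem gives $\nu([1-\delta,1])\geq\lim_\omega\nu_n([1-\delta_n,1])$. Hence
\begin{equation*}
\tau(Q\wedge Y_tPY_t^*)=\nu(\{1\})\geq\max(\tau(P)+\tau(Q)-1,0)+\epsilon.
\end{equation*}
This contradicts Corollary \ref{COR}.

Conversely, suppose that $\mathscr F$ is not uniformly irreducible. Then there are $\epsilon_0>0$ and a sequence of data and projections $P$ with $\epsilon_0\leq\tau(P)\leq1-\epsilon_0$, along which $\|[P,H_1]\|_2+\|[P,D]\|_2\to0$. By \eqref{Lind}, $\|LP\|_2\to0$. Since $e^{sL}$ is a contraction of $L^2$,
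\begin{equation*}
\tau(P-PY_tPY_t^*P)=\tau\big(P(P-e^{tL}P)\big)\leq t\|LP\|_2\to0.
\end{equation*}
For fixed $\delta$ and $Q=P$, Markov's inequality shows that the left-hand side of \eqref{Unif} is $\tau(P)-o(1)$. But $\tau(P)\geq\max(2\tau(P)-1,0)+\epsilon_0$. So no $\delta$ works for $\epsilon=\epsilon_0/2$.
\end{proof}

We end with an example. Take a simple $k$-regular graph on $d$ vertices whose simple random walk has spectral gap at least $\lambda\in(0,1]$. To each edge $\{x,y\}$ attach the two matrices
\begin{equation*}
\frac{e_{xy}+e_{yx}}{\sqrt{2k}},\qquad\frac{i(e_{xy}-e_{yx})}{\sqrt{2k}},
\end{equation*}
where the $e_{xy}$ are matrix units. For $D=0$, the diffusion $\mathbf Y$ is the one-particle dynamics of the quantum symmetric simple exclusion process (\cite{BBJ}) on this graph. The map $\eta$ kills the off-diagonal entries and acts on the diagonal as the random walk. Thus
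\begin{equation*}
\eta(1)=1,\qquad v=k^{-1/2},\qquad\|[P,H_1]\|_2^2\geq2\lambda\,\tau(P)(1-\tau(P)).
\end{equation*}
Fix $t,\lambda,\epsilon>0$. Theorem \ref{UNIF} provides $\delta>0$, independent of $d$ and of the graph, with the following property. If $k\geq\delta^{-2}$ and $\|D\|\leq1$, then for any two subspaces $\mathcal P,\mathcal Q\subset\mathbb C^d$, the expected number of principal angles between $\mathbf Y_t\mathcal P$ and $\mathcal Q$ whose squared sine is at most $\delta$ does not exceed
\begin{equation*}
\max(\dim\mathcal P+\dim\mathcal Q-d,\,0)+\epsilon d.
\end{equation*}

\end{document}
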